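# Short Proofs for Provably Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Data can be cleaned before release so that no later decision based on it discriminates much between two groups. McNamara, Ong and Williamson quantified both the benefit and the price of doing so. They bounded the statistical parity of every such decision using a conditional entropy, and the "cost of mistrust" using the average reconstruction error. We prove each theorem from the definitions in a few lines, with the original constants. The first proof replaces four cases, an imported bound on balanced error rate and the data processing inequality with one use of Jensen's inequality. The second removes the need for a point on the decision boundary, which the original proof requires but which need not exist.

## 1 Introduction

When an algorithm helps to decide who receives credit or employment, its operator may have little reason to care about fairness. One remedy is to limit what the operator sees. In the model of McNamara, Ong and Williamson [7], a *data producer* transforms each record, a *data user* makes decisions from the transformed records, and a *data regulator* checks the result. The regulator needs to know that every possible decision is fair. The user needs to know that some good decision is still available.

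Among the six theorems of [7], none is labelled as the main one. Two need a substantial argument there, one for each of these needs, and we prove both at full strength.

1. **Group fairness.** We prove the conditional entropy bound on statistical parity with no case distinctions and no theorem from information theory.
2. **Cost of mistrust.** We prove the reconstruction error bound by one chain of inequalities. It uses no geometry of the input space and no description of the optimal decisions.

We also give brief proofs of the other two group fairness theorems. The last two theorems of [7], on individual fairness and target utility, are direct uses of the triangle inequality, and we do not revisit them.

Throughout, the *input variable* $X$ takes values in a measurable space $\mathcal X$. The *target variable* $Y$ and the *sensitive variable* $S$ take values in $\{0,1\}$. A measurable *representation function* $f:\mathcal X\to\mathcal X$ gives the *cleaned variable* $X_f:=f(X)$.

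A *decision made from* $X$ is a binary variable that equals 1 with probability $h(X)$, where $h:\mathcal X\to[0,1]$ is measurable. Its randomness is independent of $(X,Y,S)$. A *decision made from* $X_f$ uses $h(X_f)$ instead, so it is also a decision made from $X$.

Section 2 reviews earlier proofs and the origins of our tools. Section 3 states the theorems, Section 4 gives two examples, and Section 5 concludes. All proofs are collected in Section 6.

## 2 Background

Dwork et al. [2] studied the relation between group and individual fairness, and Zemel et al. [10] proposed achieving fairness by learning a representation. Menon and Williamson [9] expressed fair classification as a difference of two cost-sensitive risks. The link between statistical parity and error rates, the linear form of the risk, and the score called $g$ below all appear in their work.

The closest earlier proofs are those of [7]. Their entropy proof passes to the decision with the least balanced error rate. It then splits according to which group is larger, and again according to whether a rescaled error rate exceeds $1/2$. Two of the four cases use Corollary 8 of Zhao et al. [12], and the data processing inequality finishes the argument.

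Their cost of mistrust proof takes the optimal decision and a risk identity from [9], and applies that decision to the cleaned input. Whenever cleaning changes the decision at $x$, it selects a point of the decision boundary that is no farther from $x$ than $f(x)$ is. We keep their choice of comparison decision but analyze it differently.

Later work gives related inequalities. Zhao et al. [11] bound an adversary's error rate from below using conditional entropy. Gupta et al. [4] bound statistical parity using mutual information. Their bound vanishes whenever the representation is independent of $S$, while the bound of [7] does so only for groups of equal size. The framework of [7] is developed further in [6, 8], whose proofs we have not been able to consult. Our comparison is therefore with [7], which has the simplest earlier proofs of these statements that we know.

Our two tools are classical. Applying Jensen's inequality to the conditional Bayes error is a standard way to obtain the binary Fano inequality; see [3, 5, 12] for relations between entropy and error. Comparing the sign of a score with the sign of an approximation to it is the idea behind the plug-in bound of Devroye, Györfi and Lugosi [1, Theorem 2.2]. Our contribution is to show that these two steps suffice here. Both are carried out in full, and no result from the references is assumed.

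## 3 Theoretical guarantees

### 3.1 Guaranteeing group fairness

We begin with the regulator's concern. For the group fairness results, let $\pi:=p(S=1)\in(0,1)$ and let $\eta:=p(S=1\mid X_f)$, which is a function of $X_f$.

**Definition 3.1 (Statistical parity).** For a decision $\hat Y$,
$$SP(\hat Y,S):=p(\hat Y=1\mid S=1)-p(\hat Y=1\mid S=0).$$

#### 3.1.1 The conditional entropy guarantee

**Definition 3.2 (Entropies).** Let $H_b(t):=-t\log_2t-(1-t)\log_2(1-t)$ for $t\in[0,1]$, with $0\log_20=0$. Let
$$H(S\mid X_f):=\mathbb E[H_b(\eta)].$$

The function $H_b$ is concave, symmetric about $1/2$, and strictly increasing on $[0,1/2]$. We write $H_b^{-1}$ for its inverse on that interval. The first theorem says that uncertainty about group membership limits the unfairness of every decision.

**Theorem 3.3 (Entropy bound on statistical parity [7]).** *Every decision $\hat Y_f$ made from $X_f$ satisfies*
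$$SP(\hat Y_f,S)\le 1-\frac{H_b^{-1}(H(S\mid X_f))}{\max(\pi,1-\pi)}.$$

The earlier proof inverts $H_b$ at a rescaled balanced error rate, which can lie on either side of $1/2$. We invert it at $\mathbb E[\min(\eta,1-\eta)]$, which never exceeds $1/2$. This quantity already depends only on $(X_f,S)$, so no data processing step is needed either.

#### 3.1.2 Two tight guarantees

If $\eta$ itself is known, the least fair decisions can be written down.

**Definition 3.4 (Balanced error rate and normalized disparate impact).** Let
$$BER(\hat Y,S):=\tfrac12p(\hat Y=1\mid S=0)+\tfrac12p(\hat Y=0\mid S=1).$$
When $p(\hat Y=1\mid S=1)>0$, let
$$DI(\hat Y,S):=1-\frac{p(\hat Y=1\mid S=0)}{p(\hat Y=1\mid S=1)}.$$

**Theorem 3.5 (Least fair decisions [7]).** *Let $\hat Y_f$ be a decision made from $X_f$.*

*(a) Put $\hat Y_f^{BER}:=\mathbf 1(\eta\ge\pi)$. Then*
$$SP(\hat Y_f,S)\le1-2BER(\hat Y_f^{BER},S),$$
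*with equality for $\hat Y_f=\hat Y_f^{BER}$.*

*(b) Let $\eta_f$ be the supremum of $\eta$. Whenever $DI(\hat Y_f,S)$ is defined,*
$$DI(\hat Y_f,S)\le1-\frac{\pi(1-\eta_f)}{(1-\pi)\eta_f},$$
*with equality if $\hat Y_f=0$ outside the event $\{\eta=\eta_f\}$.*

### 3.2 Guaranteeing the cost of mistrust

We turn to the user's concern. The following risk rewards a decision for predicting $Y$ and penalizes it for predicting $S$.

**Definition 3.6 (Combined risk [9]).** Fix $c_Y,c_S\in[0,1]$ and $\lambda\ge0$. For $V\in\{Y,S\}$ let
$$R_V(\hat Y):=c_V\,p(V=0,\hat Y=1)+(1-c_V)\,p(V=1,\hat Y=0),$$
and put $R_{YS}:=R_Y-\lambda R_S$.

**Definition 3.7 (Cost of mistrust [7]).** Let $\hat Y^*$ and $\hat Y_f^*$ minimize $R_{YS}$ among decisions made from $X$ and from $X_f$ respectively. The cost of mistrust is $R_{YS}(\hat Y_f^*)-R_{YS}(\hat Y^*)$.

This cost is small if $f$ moves records only a little and the conditional probabilities vary slowly. As in [7], those probabilities are taken to be defined on all of $\mathcal X$.

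**Theorem 3.8 (Reconstruction bound on the cost of mistrust [7]).** *Let $d:\mathcal X\times\mathcal X\to[0,\infty)$ be measurable. Assume that for $V\in\{Y,S\}$ and all $x,x'\in\mathcal X$,*
$$|p(V=1\mid X=x)-p(V=1\mid X=x')|\le l_V\,d(x,x').$$
*Then*
$$R_{YS}(\hat Y_f^*)-R_{YS}(\hat Y^*)\le(l_Y+\lambda l_S)\,\mathbb E[d(X,X_f)].$$

The statement in [7] also asks that $d$ be subadditive, which we do not need. Our proof works with the score
$$g(x):=p(Y=1\mid X=x)-c_Y-\lambda\big(p(S=1\mid X=x)-c_S\big).\tag{1}$$
The earlier proof compares $g(x)$ with the value of $g$ at a nearby zero. We compare it with $g(f(x))$.

## 4 Examples

### 4.1 Equality in the entropy bound

Let $\pi=1/2$, and let $X_f$ be $S$ flipped independently with probability $t\in[0,1/2]$. Then $H(S\mid X_f)=H_b(t)$, and the decision $\hat Y_f=X_f$ has statistical parity $1-2t$. So for groups of equal size, Theorem 3.3 is attained at every value of the entropy.

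### 4.2 An empty decision boundary

Let $\mathcal X=\{0,1\}$, $d(x,x')=|x-x'|$, $p(X=1)=q\in(0,1)$ and $f\equiv0$. Take $c_Y=c_S=1/2$ and $l_Y,l_S\in(0,1/2]$, and set
$$p(Y=1\mid X=x)=\tfrac12+l_Y(x-q),\qquad p(S=1\mid X=x)=\tfrac12-l_S(x-q).$$
The hypotheses of Theorem 3.8 hold, and $g(x)=L(x-q)$ with $L:=l_Y+\lambda l_S$.

By identity (2) in Section 6, the optimal decision is $\hat Y^*=X$. All decisions made from the constant $X_f$ have the same risk, because $\mathbb E[g(X)]=0$. The cost of mistrust is therefore $\mathbb E[g(X)X]=Lq(1-q)$, while the bound is $Lq$. Letting $q\to0$ shows that the bound cannot be multiplied by any constant smaller than 1.

Here cleaning changes the optimal rule's output at $x=1$, yet $g$ has no zero in $\mathcal X$. The boundary point selected in [7] thus does not exist. The intermediate value theorem supplies such a point on a convex subset of a normed space, but on general domains that step needs further justification. The theorem itself is unaffected.

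## 5 Conclusion and future work

The entropy guarantee follows by reading a decision as a guess of $S$ and applying Jensen's inequality. The cost of mistrust guarantee follows by subtracting one term of known sign. Both proofs apply unchanged when $f$ uses randomness independent of $(X,Y,S)$.

The results concern population quantities. Since the second proof needs only an approximation to $g$, it may be a convenient starting point for treating reconstruction error and sampling error together.

## 6 Proofs of the guarantees

**Proof of Theorem 3.3.** Let $e:=\min(\eta,1-\eta)$. Given $X_f$, the decision is independent of $S$, so
$$p(\hat Y_f\ne S\mid X_f)=h(X_f)(1-\eta)+(1-h(X_f))\,\eta\ \ge\ e.$$
Symmetry and concavity of $H_b$ give $H(S\mid X_f)=\mathbb E[H_b(e)]\le H_b(\mathbb E[e])$. Since $\mathbb E[e]\le1/2$, these two facts yield
$$
\begin{aligned}
H_b^{-1}(H(S\mid X_f))&\le\mathbb E[e]\le p(\hat Y_f\ne S)\\
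&=\pi\,p(\hat Y_f=0\mid S=1)+(1-\pi)\,p(\hat Y_f=1\mid S=0)\\
&\le\max(\pi,1-\pi)\,\big(1-SP(\hat Y_f,S)\big).
\end{aligned}
$$
The last step holds because the two conditional probabilities sum to $1-SP(\hat Y_f,S)$. Rearranging gives the theorem. ∎

**Proof of Theorem 3.5.** Write $h$ for $h(X_f)$.

(a) Conditioning on $X_f$ gives
$$SP(\hat Y_f,S)=\frac{\mathbb E[h\eta]}{\pi}-\frac{\mathbb E[h(1-\eta)]}{1-\pi}=\frac{\mathbb E[h(\eta-\pi)]}{\pi(1-\pi)}.$$
The choice $h=\mathbf 1(\eta\ge\pi)$ maximizes the integrand pointwise, and $SP=1-2BER$ by the definitions.

(b) Let $r:=p(S=1\mid\hat Y_f=1)=\mathbb E[h\eta]/\mathbb E[h]$. Then $0<r\le\eta_f$, and $r=\eta_f$ if $h$ vanishes outside $\{\eta=\eta_f\}$. By Bayes' rule,
$$DI(\hat Y_f,S)=1-\frac{\pi(1-r)}{(1-\pi)r},$$
which is increasing in $r$. ∎

**Proof of Theorem 3.8.** Changing a decision from 0 to 1 changes the loss counted by $R_V$ by $c_V-V$. Decisions are independent of $(Y,S)$ given $X$. Hence, with $g$ as in (1), any two decisions $A$ and $B$ satisfy
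$$R_{YS}(A)-R_{YS}(B)=\mathbb E\big[\big(Y-c_Y-\lambda(S-c_S)\big)(B-A)\big]=\mathbb E[g(X)(B-A)].\tag{2}$$
Take $B:=\hat Y^*$ and $A:=\mathbf 1(g(X_f)>0)$. Then $g(X_f)A=\max(g(X_f),0)\ge g(X_f)B$, and so
$$
\begin{aligned}
R_{YS}(\hat Y_f^*)-R_{YS}(\hat Y^*)
&\le\mathbb E[g(X)(B-A)]&&\text{by (2), as $A$ is made from $X_f$}\\
&\le\mathbb E[(g(X)-g(X_f))(B-A)]&&\text{as $g(X_f)(B-A)\le0$}\\
&\le\mathbb E\,|g(X)-g(X_f)|&&\text{as $|B-A|\le1$}\\
&\le(l_Y+\lambda l_S)\,\mathbb E[d(X,X_f)]&&\text{by (1) and the hypotheses.}
\end{aligned}
$$
∎
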